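\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cd}{\operatorname{cd}}
\newcommand{\KL}{\operatorname{KL}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{List-Recovery of Linear Codes over Large Prime Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How long must the output list of a linear code be when its rate is $\eps$ below list-recovery capacity and the field size $q$ is polynomial in the input list size $\ell$? When $q=\ell^2$, a subfield forces random linear codes to have list size $q^{\Omega(1/\eps)}$ (Guruswami et al., 2022). Over prime fields, Doron, Mosheiff, Resch and Ribeiro (2025) obtained list size $O(1/\eps)$, with a constant that is exponential in $\ell$.

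We show that over large prime fields the exponent of $q$ is polylogarithmic in $1/\eps$. Fix a small $\eps>0$, let $q$ be a prime that is large enough in terms of $\eps$, and let the block length be large enough in terms of both. The following hold for erasures and for errors.
\begin{itemize}
\item For every $\ell$ and every decoding radius, a random linear code has list size $L\le q^{O(\log^2(1/\eps))}$ with high probability.
\item If $\log_q\ell$ is bounded away from $0$ and $1$, and the radius is bounded away from $1$, then \emph{every} linear code has list size $L\ge q^{\Omega(\log(1/\eps))}$.
\end{itemize}
The upper bound rests on a new projection theorem for $\F_q^b$ whose constants do not depend on $b$.
\end{abstract}

\section{Introduction}

In \emph{list-recovery}, a receiver is handed a set of candidate symbols for each coordinate and must find all codewords that fit them. A code $\cC\subseteq\F_q^n$ is \emph{$(\alpha,\ell,L)$-list-recoverable from erasures} if $T_1\times\dots\times T_n$ contains at most $L$ codewords whenever at most $\alpha n$ of the sets $T_i\subseteq\F_q$ have more than $\ell$ elements. It is \emph{$(\rho,\ell,L)$-list-recoverable from errors} if, for all sets $T_i$ of size at most $\ell$, there are at most $L$ codewords $x$ with $|\{i:x_i\notin T_i\}|\le\rho n$.

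The capacities of the two problems are
\[
R^*_{\mathrm{erasures}}=(1-\alpha)(1-\log_q\ell),\qquad
R^*_{\mathrm{errors}}=1-\rho\log_q\frac{q-\ell}{\rho}-(1-\rho)\log_q\frac{\ell}{1-\rho},
\]
where $0\le\alpha<1$ and $0<\rho<1-\ell/q$. At rate $\eps$ below capacity, a plain random code has $L=O(\ell/\eps)$. For random \emph{linear} codes, the argument of Zyablov and Pinsker~\cite{ZP81} only gives $L=q^{O(\ell/\eps)}$. How much of this loss is real?

The answer depends on the field. Guruswami, Li, Mosheiff, Resch, Silas and Wootters~\cite{GLM22} showed that if $\F_\ell$ is a proper subfield of $\F_q$ and $\eps$ is small, then random linear codes need $L\ge\ell^{\Omega(1/\eps)}$ for erasures. They asked whether an exponential lower bound also holds over prime fields. Doron, Mosheiff, Resch and Ribeiro~\cite{DMRR25}, extending the method of~\cite{GHK11}, showed that it does not when $q$ is fixed and $\eps\to0$. Their bound for erasures is $L\le q^{O(\ell\log q)}/\eps$ when $\ell/q$ and $\alpha$ are bounded away from $1$. They asked whether the dependence on $\ell$ and $q$ can be improved, or whether new lower bounds stand in the way.

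We study the regime in which $\eps$ is fixed, $\ell$ is large, and $q$ is polynomial in $\ell$. This regime is natural when a code is viewed as a condenser~\cite{GUV09}, since $\log_q\ell$ is then the entropy rate of the output. Here the bound of~\cite{DMRR25} is far larger than $\ell^{1/\eps}$, so it does not tell us whether prime fields still have an advantage. The quantity of interest is the exponent $\log_qL$ as a function of $\eps$.

\paragraph{Prior work}
Rudra and Wootters~\cite{RW18} obtained quasi-polynomial list sizes for random linear codes over sufficiently large alphabets. At distance $\eps$ from the Singleton bound and rate $R$, Brakensiek, Chen, Dhar and Zhang~\cite{BCDZ26} proved $L\le(\ell/(R+\eps))^{O(1+R/\eps)}$, for fields of size superpolynomial in $\ell$. This nearly matches the lower bound $\ell^{\Omega(R/\eps)}$ of Chen and Zhang~\cite{CZ25} and Li and Shagrithaya~\cite{LS25}, which holds for all linear codes. For fixed $R$, a code can only be that close to the Singleton bound when $q\ge\ell^{\Omega(1/\eps)}$, so this lower bound is at most polynomial in $q$. Hair and Sahai~\cite{HS26} obtained nearly optimal list sizes over very large prime fields for codes of constant dimension.

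On the geometric side, exceptional projections over finite fields have been bounded by Fourier analysis~\cite{Che17}, which does not distinguish prime fields from others. Stronger bounds over prime fields are known in the plane~\cite{LPV23,Lew26} and in fixed dimension~\cite{Ros25}. An output list can span a space whose dimension grows with $q$, so we need a statement that is uniform in the dimension.

\subsection{Our Contribution}

We show that over large prime fields the best exponent $\log_qL$ of a linear code lies between $\Omega(\log(1/\eps))$ and $O(\log^2(1/\eps))$, when $\log_q\ell\in(0,1)$ and the radius are held fixed.

\paragraph{Random linear codes.}
Our main result has no restriction on $\ell$ or on the radius.

\begin{theorem}[upper bound]\label{thm:upper}
There is an absolute constant $C$ such that for every $\eps\in(0,1/2]$ there is $q_0$ with the following property. Let $q\ge q_0$ be prime, let $1\le\ell<q$ and $\alpha\in[0,1)$, and let $n$ be large enough in terms of $q$ and $\eps$. With probability at least $1-q^{-\eps n/4}$, a random linear code of rate $R^*_{\mathrm{erasures}}-\eps>0$ is $(\alpha,\ell,L)$-list-recoverable from erasures, where
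\[
L=q^{C\ln^2(1/\eps)}.
\]
The same holds for $(\rho,\ell,L)$-list-recovery from errors at rate $R^*_{\mathrm{errors}}-\eps>0$, for every $\rho\in(0,1-\ell/q)$.
\end{theorem}

For example, let $\ell$ be a large prime power, and consider rate $1/2-\eps$ with no erasures. A random linear code over $\F_{\ell^2}$ has list size $\ell^{\Omega(1/\eps)}$~\cite{GLM22}. If we replace $\ell^2$ by the next prime, the list size drops to $\ell^{O(\log^2(1/\eps))}$. We know of no earlier bound of the form $\ell^{o(1/\eps)}$ for linear codes with these parameters.

\paragraph{All linear codes.}
One might hope that, with subfields out of the way, the list size is a fixed polynomial in $q$ and $1/\eps$. This fails for every linear code.

\begin{theorem}[lower bound]\label{thm:lower}
Let $\eps\in(0,1/2]$, let $q\ge\exp(\eps^{-3})$ be prime, let $1<\ell<q$, and put $\lambda=\log_q\ell$. Let $n$ be large enough in terms of $\eps$. If a linear code of rate at least $R^*_{\mathrm{erasures}}-\eps$ is $(\alpha,\ell,L)$-list-recoverable from erasures, then
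\[
L\ge(q/\ell)^{J/24},\qquad\text{where}\quad J=\log_2\frac{(1-\alpha)\min\{\lambda,1-\lambda\}}{8\eps}.
\]
The same holds for errors at rate at least $R^*_{\mathrm{errors}}-\eps$, with $\rho$ in place of $\alpha$.
\end{theorem}

\begin{remark}[comparison to~\cite{DMRR25}]
Take $\ell=\lceil\sqrt q\rceil$, $\alpha=0$ and $\eps=(\ln q)^{-1/3}$ in Theorem~\ref{thm:lower}. It follows that in any bound $L\le C(\alpha,\ell,q)/\eps$ valid for all $\eps$, such as that of~\cite{DMRR25}, the numerator must be at least $q^{\Omega(\log\log q)}$ for these $\ell$ and $\alpha$.
\end{remark}

\begin{remark}[on the field size]
The proof of Theorem~\ref{thm:upper} uses a limiting argument and gives no explicit value for $q_0(\eps)$. The theorem says nothing about fixed $q$ and $\eps\to0$, which is the regime treated in~\cite{DMRR25}.
\end{remark}

\subsection{Technical Overview}

Let $S$ be an output list and let $u$ be a uniformly random coordinate, viewed as a linear functional on the span of $S$. In a random linear code of rate $R$, the functional $u$ has entropy about $(1-R)\log q$ per dimension, or more, on every subspace. Yet its value at a random point of $S$ has entropy at most $(1-R-\eps)\log q$. So $S$ has many functionals with small image, and we must show that this forces $S$ to be small.

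\paragraph{A projection theorem.}
Suppose first that $S\subseteq\F_q^b$ is \emph{spread}: every flat of codimension $j$ holds at most a $q^{-sj/b}$ fraction of it. We show that at most $(\ell q^\eps)^b$ functionals take $\ell$ or fewer values on $S$, once $s\ge C\log(1/\eps)$.

Two random points of $S$ collide under such a functional with probability at least $1/\ell$. We can therefore guess the functional one dimension at a time, paying a factor $\ell$ for each, until the collisions stop giving new information. The remaining dimensions cost $q$ each. This proves the bound for $s\approx1/\eps$, and over extension fields nothing better is true.

To go further, we choose a counterexample that is extremal for a suitable potential. Extremality implies that the guessing procedure is nearly optimal, so that no guess on a substantial range of dimensions is much cheaper than a collision. We then show that cheaper guesses exist unless the images of $S$ have additive structure. First, the images must split into pieces $P$ with small difference sets. Second, if the pieces of \emph{one} image have $|P-\xi P|$ moderately small, then the overlapping pieces of \emph{almost all} images have $|P-\xi P|$ much smaller. This cancels the loss incurred in passing from $\xi_1$ and $\xi_2$ to $\xi_1+\xi_2$. Since $1$ generates $\F_q$ additively, we reach every scalar $\xi$, which is impossible. Closing a set of good scalars under addition is a standard step in proofs of the sum-product theorem~\cite{BKT04,GK07}. What is new here is the source of the self-improvement.

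\paragraph{From spread sets to all sets.}
A general $S$ need not be spread, so we pass to its dense intersections with flats. The dimension can be halved about $\log q$ times, and we cannot afford to lose a factor $q$ each time. We show that each expensive step either lowers the entropy of the values of $u$ or raises the surplus entropy of $u$ per dimension. Both quantities have limited room to move, which leaves $O(\log(1/\eps))$ expensive steps.

\paragraph{The lower bound.}
We grow a box of codewords whose coordinates lie in generalized arithmetic progressions. Each round halves the gap between the logarithmic size of these progressions and $\log\ell$, roughly doubles their rank, and multiplies the size of the box by $(q/\ell)^{\Omega(1)}$. Boxes of codewords were used for lower bounds in~\cite{LP20,CZ25,LS25}. Our gain comes from stacking $\log(1/\eps)$ of them at different scales.

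\subsection{Open Problems}

\begin{itemize}
\item Is the correct exponent $\Theta(\log(1/\eps))$? In particular, does Theorem~\ref{thm:proj} hold with $s$ an absolute constant?
\item Does the bound of Theorem~\ref{thm:upper} hold for all primes $q\ge\exp(\operatorname{poly}(1/\eps))$?
\item Are there explicit linear codes with $q=\operatorname{poly}(\ell)$ and list size $\ell^{o(1/\eps)}$?
\end{itemize}

\section{Preliminaries}

\subsection{Notation}

Throughout, $q$ is prime and $Q=\ln q$. A \emph{functional} is a linear map to $\F_q$, a \emph{flat} is an affine subspace, and $Z\le W$ means that $Z$ is a linear subspace of $W$. Entropy $H$, binary entropy $H_2$ and divergence $\KL$ are measured in nats. We use Gibbs' inequality: $H(X)\le\E\ln(1/p(X))$ whenever $p\ge0$ and $\sum_xp(x)\le1$.

\subsection{The Random Code Model}

A random linear code of rate $R$ is the kernel of a uniformly random $\lceil(1-R)n\rceil\times n$ matrix over $\F_q$. We need only one of its properties, which comes from counting types as in~\cite{MRRSW20}.

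\begin{lemma}\label{lem:types}
Let $u$ be the functional $x\mapsto x_i$ for a uniformly random $i\in[n]$, and let $n$ be large enough in terms of $q$, $\eps$ and $M$. With probability at least $1-q^{-\eps n/4}$ over a random linear code $\cC$ of rate $R$, every $W\le\cC$ of dimension at most $M$ satisfies $H(u|_W)\ge(1-R-\eps/2)Q\dim W$.
\end{lemma}
\begin{proof}
Write a basis of $W$ as the columns of an $n\times r$ matrix. Then $H(u|_W)$ is the entropy of a random row. There are at most $(n+1)^{q^r}$ row distributions, and one of entropy $H$ arises from at most $e^{nH}$ matrices~\cite[Chapter 11]{CT06}. Any $r$ independent vectors lie in $\cC$ with probability at most $q^{-(1-R)nr}$. So the failure probability is at most $\sum_{r=1}^M(n+1)^{q^r}q^{-\eps nr/2}$.
\end{proof}

\subsection{Guessing a Functional}

A \emph{guess} for a functional on $W$ is a random pair $(v,a)\in W\times\F_q$. It \emph{succeeds for $(u,Z)$} if $v\notin Z$ and $u(v)=a$. The \emph{blind guess} takes a fixed $v\notin Z$ and a uniform $a$, and it succeeds with probability $1/q$. The next lemma is a version of the familiar device of counting hyperplanes through random spanning sets, as in~\cite{KKS95}.

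\begin{lemma}\label{lem:guess}
Let $U$ be a set of functionals on $W$ that agree on $Z_0\le W$. For each $Z$ with $Z_0\le Z<W$, fix a guess that succeeds for $(u,Z)$ with probability at least $p_j(u)$ for all $u\in U$, where $j=\dim W-\dim Z$. Then
\[
\sum_{u\in U}\ \prod_{j=1}^{\dim W-\dim Z_0}p_j(u)\le1.
\]
\end{lemma}
\begin{proof}
Start from the common restriction to $Z=Z_0$. Draw the guess $(v,a)$ attached to $Z$. Abort if $v\in Z$; otherwise extend the functional by $v\mapsto a$, add $v$ to $Z$, and repeat. This procedure outputs $u$ with probability at least $\prod_jp_j(u)$.
\end{proof}

\subsection{Sumset Inequalities}

\begin{lemma}[\cite{Ruz89}; see also~\cite{TV06}]\label{lem:ruzsa}
Finite nonempty subsets of an abelian group satisfy the following.
\begin{enumerate}
\item $|A-C|\,|B|\le|A-B|\,|B-C|$.
\item If $|A+B_i|\le K_i|A|$ for $i=1,\dots,m$, then $|B_1+\dots+B_m|\le K_1\cdots K_m|A|$.
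\end{enumerate}
\end{lemma}

\section{Projections of Spread Measures over Prime Fields}

This section proves the following theorem.

\begin{theorem}[projection theorem]\label{thm:proj}
There is an absolute constant $C_0$ such that for every $\eps\in(0,1/2]$ there are $\tau>0$ and $q_0$ with the following property. Let $s=C_0\ln(1/\eps)$, let $q\ge q_0$ be prime, and let $b\ge1$. Let $\mu$ be a probability measure on $\F_q^b$ that gives mass at most $q^{\tau-sj/b}$ to every flat of codimension $j$, for every $j$. Then for every real $\ell\ge1$, at most $(\ell q^\eps)^b$ functionals $u$ admit a set $T\subseteq\F_q$ with $|T|\le\ell$ and $\mu(u^{-1}(T))\ge q^{-\tau}$.
\end{theorem}

Primality is needed. For $q=\ell^2$, the uniform measure on $\F_\ell^b$ satisfies the hypothesis whenever $b\ge2s$. About $\ell^{b+1}$ functionals take only $\ell$ values on it, which violates the conclusion if $b<1/(2\eps)$.

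\subsection{Asymptotic Conventions}

Suppose that the theorem fails for some $\eps$. Then for each $i\in\mathbb N$ there is a counterexample $(q,b,\mu,\ell)$ with $q\ge i$ and $\tau=1/i$. In this section, every subspace, set, functional and field element is a sequence of such objects, with the index $i$ suppressed. Limits and $o(1)$ terms are taken along a fixed non-principal ultrafilter, and statements need only hold on a set of indices in the ultrafilter. A \emph{constant} is a real number that does not depend on $i$. A statement about every member of a family refers to every sequence of members. It then holds uniformly, since we may take the worst member at each index.

An event is \emph{large} if its probability is $q^{-o(1)}$. Otherwise its probability is $q^{-\Omega(1)}$, and it is \emph{negligible}. ``Almost every'' means outside a negligible set. Points $x$ are drawn from $\mu$, and other finite sets carry the uniform measure unless we say otherwise. Removing a negligible set from a large set leaves it large. We use three more facts.
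\begin{itemize}
\item \emph{Pigeonhole.} A bounded real function on a large set equals a constant plus $o(1)$ on a large subset. (Cut its range into $\lceil Q\rceil$ intervals.)
\item \emph{Averaging.} A large subset of a product space has a large set of large slices.
\item \emph{Median rule.} Suppose that each member of a family has a collection of bad subsets of $\F_q^b$. Then either at least half of the members have a large bad set, or at least half have only negligible ones. (Consider the median of the largest measure of a bad set.)
\end{itemize}

We fix a constant $\zeta>0$ that is sufficiently small in terms of $\eps$. We write $X\lesssim Y$ for $X\le Y+O_\eps(\zeta)$, and $X\approx Y$ if $X\lesssim Y\lesssim X$. We write $X\preceq Y$ for $X\le q^{O_\eps(\zeta)}Y$. The implied constants do not depend on $\zeta$.

For subspaces $Z\le W\le\F_q^b$ and a nonempty finite set $U$, put
\[
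d(Z)=\frac{\dim Z}{b},\qquad \|U\|=\frac{\log_q|U|}{b},\qquad g_x(Z)=\log_q\frac1{\mu(x+Z)},\qquad g_x(Z\mid W)=g_x(Z)-g_x(W).
\]

\begin{lemma}\label{lem:sub}
If $Z_1,Z_2\le W$, then $g_x(Z_1\cap Z_2\mid Z_2)\le g_x(Z_1\mid W)+\zeta$ for almost every $x$.
\end{lemma}
\begin{proof}
Let $C$ range over the cosets of $W$ of positive mass, and let $C_1,C_2$ range over the cosets of $Z_1,Z_2$ inside $C$. Then
\[
\E_x\,q^{g_x(Z_1\cap Z_2\mid Z_2)-g_x(Z_1\mid W)}\le\sum_C\sum_{C_1,C_2}\frac{\mu(C_1)\mu(C_2)}{\mu(C)}=1.
\]
Apply Markov's inequality.
\end{proof}

The \emph{collision guess in $W$} is $(x-x',0)$, where $x\sim\mu$ and $x'$ is drawn from $\mu$ conditioned on $x+W$. Given a subspace $V$ and a large set $B$, say that $Z$ \emph{blocks} $(V,B)$ if $\mu(x+(V\cap Z))\ge\frac12\mu(x+V)$ on at least half of $B$, by measure. In that case $g_x(V\cap Z\mid V)=o(1)$ on a large subset of $B$. On the other hand, suppose that $V\le W\cap\ker u$, that $g_x(V\mid W)\le a$ on $B$, and that $Z$ does not block $(V,B)$. Then the collision guess in $W$ succeeds for $(u,Z)$ with probability at least
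\begin{equation}\label{eq:collision}
\E_x\frac{\mu(x+V)-\mu(x+(V\cap Z))}{\mu(x+W)}\ge\tfrac14\mu(B)q^{-a}=q^{-a-o(1)}.
\end{equation}

\begin{lemma}\label{lem:count}
Let $h\in[0,1]$ and $y\ge0$ be constants, and let $U$ be a set of functionals on $W$ that agree on $Z_0\le W$. Suppose that each $u\in U$ has a large set $B_u$ on which $g_x(\ker u\mid W)\le h+o(1)$. Suppose also that every $Z$ between $Z_0$ and $W$ that blocks $(\ker u,B_u)$ has $d(W)-d(Z)\le y+o(1)$. Then
\[
\|U\|\le h\,(d(W)-d(Z_0))+(1-h)y+o(1).
\]
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:guess}, with blind guesses for the last $(y+o(1))b$ dimensions and collision guesses for the others.
\end{proof}

\subsection{An Extremal Configuration}

Set $G=10^5$ and $\sigma=2G\ln(1/\eps)+4$, and choose $C_0$ so that $s\ge2\sigma$. Put
\[
t_x(W)=g_x(W)-\sigma(1-d(W)).
\]
The hypothesis on $\mu$ gives
\begin{equation}\label{eq:depth}
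t_x(W)\ge\sigma(1-d(W))-o(1).
\end{equation}

\begin{definition}[site]
A \emph{site of depth $t$} is a subspace $W$ together with a large set $A$, such that $t_x(W)=t+o(1)$ on $A$ for a constant $t$, and every $Z\le W$ satisfies
\begin{equation}\label{eq:site}
g_x(Z\mid W)\ge\sigma\,(d(W)-d(Z))-\zeta\qquad\text{for almost every }x\in A.
\end{equation}
\end{definition}

The whole space, with $A$ the support of $\mu$, is a site of depth $0$. Other sites come from the usual way of finding a spread substructure (compare~\cite{ALWZ21}).

\begin{lemma}\label{lem:site}
If $t_x(V)\le t$ on a large set $B$, then there is a site $(W,A)$ of depth at most $t$ with $W\le V$ and $A\subseteq B$.
\end{lemma}
\begin{proof}
Consider all $W\le V$ and large $A\subseteq B$ such that $t_x(W)$ is a constant plus $o(1)$ on $A$. These constants are nonnegative by~\eqref{eq:depth}. Choose a pair whose constant is at most $t$ and within $\zeta/2$ of the infimum. If~\eqref{eq:site} failed on a large set, pigeonholing would give a constant below the infimum.
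\end{proof}

\begin{definition}[configuration]
A \emph{configuration of level $h\in[0,1]$} consists of a site $(W,A)$ and a nonempty set $U$ of functionals on $W$, such that each $u\in U$ has a large set $A_u\subseteq A$ on which $g_x(\ker u\mid W)=h+o(1)$. Its \emph{excess} is $E=\lim(\|U\|-h\,d(W))$. If the site has depth $t$, the \emph{value} of the configuration is $E\,(h+\zeta)^{-1/2}e^{-t/G}$.
\end{definition}

If $Z$ blocks $(\ker u,A_u)$, then~\eqref{eq:site}, applied to $Z\cap\ker u$, gives $d(W)-d(Z)\le(h+\zeta)/\sigma+o(1)$. So by Lemma~\ref{lem:count} every configuration satisfies
\begin{equation}\label{eq:Ebound}
E\le(h+\zeta)/\sigma\le(h+\zeta)/4.
\end{equation}
In particular, the values are bounded above.

Our counterexample gives a configuration of depth $0$ and excess at least $\eps$. Indeed, for each of its functionals, the elements of $T$ whose preimage has mass at least $q^{-\tau}/(2\ell)$ account for mass at least $q^{-\tau}/2$. Thus $g_x(\ker u)\le\log_q\ell+o(1)\le 1+o(1)$ for a large set of pairs $(u,x)$, and we can pigeonhole and average.

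For the rest of the section, fix a configuration $(W,A,U)$ whose value is within $\zeta$ of the supremum. Let $t,h,E$ be its depth, level and excess. Its value is at least $\eps/2$. Together with~\eqref{eq:Ebound} and the trivial bound $E\le1-h$, this gives
\[
t\le G\ln(1/\eps)\qquad\text{and}\qquad E,\ h,\ 1-h\ \ge\ \eps^2.
\]
By~\eqref{eq:depth}, every site $(W',A')$ of depth at most $t+2$ has $d(W')\ge1/2-o(1)$. By extremality, every configuration of depth $t'\le t+2$, level $h'$ and excess $E'$ satisfies
\begin{equation}\label{eq:extremal}
E'\lesssim E\,\sqrt{\frac{h'+\zeta}{h+\zeta}}\;e^{(t'-t)/G}.
\end{equation}
For $Z\le W$ write $\cd(Z)=d(W)-d(Z)$. We will use the constants
\[
\sigma_0=\frac{1-h}{2},\qquad k=\frac{E}{4(1-h)},\qquad D=\frac{2Eh}{G},\qquad \delta=\frac{11D}{k}=\frac{88\,h(1-h)}{G}.
\]
All four are bounded below in terms of $\eps$ alone, and $44D\le\delta\le\min\{h,1-h\}/1000$.

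\subsection{From Functionals to Subspaces}

We next replace $U$ by a set of functionals that are generic subject to vanishing on well-behaved subspaces.

\begin{lemma}\label{lem:family}
There is a finite indexed family of subspaces $V\le W$ with the following properties. Each $V$ comes with a large set $A_V\subseteq A$, and with a set $\Gamma_V$ consisting of at least half of the functionals on $W$ that vanish on $V$.
\begin{enumerate}
\item[(V1)] $\cd(V)\gtrsim4k$, and $g_x(V\mid W)\approx h$ on $A_V$.
\item[(V2)] If $Z\le V$, then $g_x(Z\mid V)\gtrsim\sigma_0(d(V)-d(Z))$ for almost every $x\in A_V$.
\item[(V3)] If $V\le Z\le W$ and $d(Z)\le d(V)+k$, then $g_x(Z\mid W)\ge h/2$ for almost every $x\in A_V$.
\item[(V4)] Draw $V$ uniformly from the family and then $u$ uniformly from $\Gamma_V$. If the event $u\in U'$ is large, then $\|U'\|\gtrsim h\,d(W)+E$.
\end{enumerate}
\end{lemma}
\begin{proof}
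Consider all ways to choose a large $U_1\subseteq U$, constants $c$ and $h_1$, and for each $u\in U_1$ a subspace $V_u\le\ker u$ and a large set $B_u\subseteq A_u$, such that
\[
\cd(V_u)=c+o(1)\qquad\text{and}\qquad g_x(V_u\mid W)=h_1+o(1)\ \text{ on }B_u.
\]
Call $\sigma_0c-h_1$ the score. Taking $V_u=\ker u$ gives a score of at least $-h$. Fix a choice whose score is at least $-h$ and within $\zeta$ of the supremum. Then $h\le h_1\le h+\sigma_0<1$, and $c_0=c-(h_1-h)/\sigma_0$ lies in $[0,c]$. By the median rule and pigeonholing, after discarding at most half of $U_1$, every $u\in U_1$ and every $Z\le\ker u$ satisfy
\begin{equation}\label{eq:closed}
\sigma_0\cd(Z)-g_x(Z\mid W)\le\sigma_0c-h_1+2\zeta\qquad\text{for almost every }x\in A_u.
\end{equation}
This gives (V2) for $V_u$ and $B_u$. It has two further consequences for $Z\le W$.
\begin{itemize}
\item If $Z$ blocks $(V_u,B)$ for a large $B\subseteq B_u$, then $\cd(Z)\lesssim c$. To see this, apply~\eqref{eq:closed} to $Z\cap V_u$.
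\item If $Z$ blocks $(\ker u,A_u)$, then $\cd(Z)\lesssim c_0$. To see this, apply~\eqref{eq:closed} to $Z\cap\ker u$.
\end{itemize}
By the second consequence and Lemma~\ref{lem:count}, $E\lesssim(1-h)c_0$. Hence $c\gtrsim4k$.

\emph{Building new configurations.} Suppose that $U_2\subseteq U_1$ is large, and that each $u\in U_2$ has a subspace $V'_u$ between $V_u$ and $W$ and a large set $B'_u\subseteq B_u$, with
\[
\cd(V'_u)=c'+o(1)\qquad\text{and}\qquad g_x(V'_u\mid W)=h'+o(1)\ \text{ on }B'_u.
\]
Then $h'\le h_1<1$. For $x\in B'_u$, a uniform functional $\phi$ on $W$ vanishing on $V'_u$ satisfies
\[
\E_\phi\,\mu(x+\ker\phi)\le\mu(x+V'_u)+\mu(x+W)/q\le2\mu(x+V'_u).
\]
By Markov's inequality, at least half of these $\phi$ have $\mu(x+\ker\phi)\le8\mu(x+V'_u)$ on at least half of $B'_u$. Let $\Gamma_u$ be the set of such $\phi$. Then $\bigcup_u\Gamma_u$ is a configuration of level $h'$ on the site $(W,A)$.

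Fix $\phi$. We count the $u\in U_2$ with $\phi\in\Gamma_u$ by Lemma~\ref{lem:guess}. Each such $u$ has $V_u\le\ker\phi$, and $g_x(V_u\mid\ker\phi)=h_1-h'+o(1)$ on a large subset of $B_u$. Use the collision guess in $\ker\phi$ until $\cd(Z)\lesssim c$, then the collision guess in $W$ until $\cd(Z)\lesssim c_0$, and then blind guesses. By~\eqref{eq:collision},
\[
\|\{u:\phi\in\Gamma_u\}\|\lesssim(h_1-h')(d(W)-c)+h(c-c_0)+c_0=(h_1-h')(d(W)-c)+c-2(h_1-h).
\]
Now draw $u$ uniformly from $U_2$ and $\phi$ uniformly from $\Gamma_u$. Since $\|U_2\|\approx h\,d(W)+E$ and $\|\Gamma_u\|\approx c'$, each $\phi$ is drawn with probability at most $q^{-b(h'd(W)+E')}$, for a constant
\begin{equation}\label{eq:transfer}
E'\gtrsim E+(h_1-h)+c\,(h_1-h')-(c-c').
\end{equation}
In particular, the new configuration has excess at least $E'$.

\emph{Applying extremality.} First take $V'_u=V_u$. By~\eqref{eq:transfer}, \eqref{eq:extremal} and~\eqref{eq:Ebound},
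\[
E+(h_1-h)\lesssim E\sqrt{\frac{h_1+\zeta}{h+\zeta}}\le E+\frac{h_1-h}{8}.
\]
Thus $h_1\approx h$, which gives (V1).

Next suppose that, for at least half of the $u\in U_1$, some $Z$ violates (V3) on a large subset of $B_u$. Taking $V'_u=Z$ and pigeonholing gives $h'\le h/2$ and $c-c'\le k$. Then~\eqref{eq:transfer} yields $E'\gtrsim E+2kh-k\ge E-k(1-h)=\frac34E$. But~\eqref{eq:extremal} yields $E'\lesssim E/\sqrt2$, a contradiction. By the median rule, (V3) holds after discarding at most half of $U_1$.

Our family consists of the remaining $V_u$, with the sets $B_u$ and the sets $\Gamma_u$ built from $V'_u=V_u$. The probability bound preceding~\eqref{eq:transfer} gives (V4).
\end{proof}

Properties (V1)--(V4) survive if we pass to a large subfamily or shrink the sets $A_V$ to large subsets. From now on, $(V,u)$ is distributed as in (V4), independently of $x$, and $K=\ker u$. Thus $V\le K\le W$.

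\subsection{There Are No Cheap Guesses}

Fix a member $V_1$ of the family. Call $x$ \emph{regular} for $u$ if $g_x(K\cap V_1\mid V_1)\ge h-\delta$. Call $Z$ \emph{near $V_1$} if $V_1\le Z\le W$ and $d(Z)\le d(V_1)+k$.

\begin{lemma}\label{lem:key}
The following hold for every $V_1$.
\begin{enumerate}
\item The triples $(V,u,x)$ such that $x\in A_V\cap A_{V_1}$ and $x$ is not regular for $u$ form a negligible set.
\item Consider a guess whose distribution is determined by $u|_{V_1}$. There is no large set of pairs $(V,u)$ such that $A_V\cap A_{V_1}$ is large and, for every $Z$ near $V_1$, the guess succeeds for $(u,Z)$ with probability $\succeq q^{-(h-\delta)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
A failure of either part gives a large set of triples $(V,u,x)$ with $x\in A_V\cap A_{V_1}$. In the first case $x$ is irregular in all of them, and in the second case $u$ admits the stated guess in all of them.

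Let $B$ be a large set of points $x$ whose slices are large. On $B$ we have $t_x(V_1)\lesssim t+h$. Lemma~\ref{lem:site} gives a site $(W',A')$ of depth $\lesssim t+h$, with $W'\le V_1$ and $A'\subseteq B$. The triples with $x\in A'$ still form a large set. By Lemma~\ref{lem:sub} and pigeonholing, on a large subset of them we have
\begin{equation}\label{eq:levels}
h'+o(1)=g_x(K\cap W'\mid W')\lesssim g_x(K\cap V_1\mid V_1)\lesssim g_x(K\mid W)\lesssim h
\end{equation}
for a constant $h'$. Put $\kappa=\max\{0,h-h'\}$. By averaging and (V4), we obtain a set $U'$ of functionals with
\begin{equation}\label{eq:many}
\|U'\|\gtrsim h\,d(W)+E,
\end{equation}
each having a large set $B_u\subseteq A'$ on which~\eqref{eq:levels} holds. Their restrictions to $W'$ form a configuration of level $h'$. Since $Ee^{h/G}\le E+D$, inequality~\eqref{eq:extremal} gives
\begin{equation}\label{eq:restr}
\|\{u|_{W'}:u\in U'\}\|\lesssim(h-\kappa)\,d(W')+E+D.
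\end{equation}

Suppose that $W'\le Z\le W$ and that $Z$ blocks $(K,B_u)$. Then $g_x(K\cap Z\mid W)\lesssim h$ on a large subset of $B_u$. By Lemma~\ref{lem:sub}, applied inside $Z$, almost every $x\in B_u$ has $g_x(K\cap Z\mid Z)\gtrsim h'$. Subtracting, $g_x(Z\mid W)\lesssim\kappa$ on a large set. By~\eqref{eq:site},
\begin{equation}\label{eq:block}
\cd(Z)\lesssim\kappa/\sigma\le\kappa/4.
\end{equation}
Count the extensions from $W'$ to $W$ by Lemma~\ref{lem:count}, and compare with~\eqref{eq:many} and~\eqref{eq:restr}. The result is $\kappa\,d(W')\lesssim D+\kappa/4$. Since $d(W')\gtrsim1/2$, we get $\kappa\lesssim4D$. For irregular points, \eqref{eq:levels} would give $\kappa\gtrsim\delta\ge44D$. This proves the first part.

For the second part, we extend in two stages. Suppose that $W'\le Z\le V_1$ and that $Z$ blocks $(K\cap V_1,B_u)$. The argument above, with $V_1$ in place of $W$, gives $g_x(Z\mid V_1)\lesssim\kappa$ on a large subset of $B_u\subseteq A_{V_1}$. By (V2), $d(V_1)-d(Z)\lesssim\kappa/\sigma_0$. So Lemma~\ref{lem:count} and~\eqref{eq:restr} give
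\[
\|\{u|_{V_1}:u\in U'\}\|\lesssim h\,d(V_1)+E+D+2\kappa.
\]
Now fix $u|_{V_1}$ and apply Lemma~\ref{lem:guess}. Use the assumed guess while $Z$ is near $V_1$. By (V1), this covers at least $kb$ dimensions. Afterwards use collision guesses in $W$, and switch to blind guesses once~\eqref{eq:block} holds. In total,
\[
\|U'\|\lesssim h\,d(W)+E+D+2\kappa+\kappa/4-k\delta\lesssim h\,d(W)+E+10D-11D.
\]
This contradicts~\eqref{eq:many}.
\end{proof}

\subsection{Additive Structure of the Images}

We now describe the guesses to which Lemma~\ref{lem:key} will be applied. Call the cosets of $W$ \emph{cells}. Fix $V_1$ and a scalar $\xi\ne0$. Let $(P,x_1,x_2)$ be a random triple, with a distribution that does not depend on $(V,u)$, in which the label $P$ determines a cell containing both $x_1$ and $x_2$. Put
\[
F=\bigl(P,\ x_1-\xi x_2+(K\cap V_1)\bigr).
\]
The \emph{resampling guess} draws the triple, draws a conditionally independent copy $(P,x'_1,x'_2)$ given $F$, and outputs $(x_1-x'_1,0)$. Its distribution is determined by $u|_{V_1}$. Note that
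\begin{equation}\label{eq:classes}
(F,\ x_1+K)\quad\text{and}\quad(P,\ x_1-\xi x_2+V_1,\ x_1+K,\ x_2+K)\quad\text{determine each other.}
\end{equation}

\begin{lemma}\label{lem:resample}
Fix $u$ and $Z$, and let $\cG$ be an event of probability $p>0$ for the triple. Suppose that, on $\cG$, the coset $x_1+K$ takes at most $M$ values for each value of $F$, and the pair $(F,x_1+K)$ takes at most $N$ values. Suppose also that each value of $(F,x_1+K,x_1+Z)$ occurs together with $\cG$ with probability at most $p/(4N)$. Then the resampling guess succeeds for $(u,Z)$ with probability at least $p^2/(8M)$.
\end{lemma}
\begin{proof}
Let $m_{f,y}=\Pr[\cG,\ F=f,\ x_1+K=y]$, and call $(f,y)$ heavy if $m_{f,y}\ge p/(2N)$. The heavy classes have total mass at least $p/2$. Two independent samples from a heavy class have $x_1-x_1'\in K\setminus Z$ with probability at least $1/2$. By Cauchy--Schwarz, the success probability is at least
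\[
\sum_{(f,y)\text{ heavy}}\frac{m_{f,y}^2}{2\Pr[F=f]}\ \ge\ \frac{(p/2)^2}{2\sum_{(f,y)\text{ heavy}}\Pr[F=f]}\ \ge\ \frac{p^2}{8M}.\qedhere
\]
\end{proof}

Put $g_0=t+\sigma(1-d(W))$. Each cell meeting $A$ has mass $q^{-g_0+o(1)}$, so there are $\preceq q^{g_0}$ such cells. For a cell $C$, let $Y_{V,C}\subseteq\F_q^b/V$ be the image of $A_V\cap C$. By (V1), each coset in $Y_{V,C}$ has mass $q^{-g_0-h+O_\eps(\zeta)}$, so $|Y_{V,C}|\preceq q^h$.

Call a pair $x_1,x_2\in A_V\cap C$ \emph{unfaithful} if more than $q^{h-5\delta}$ pairs $y_1,y_2\in Y_{V,C}$ satisfy $y_1-\xi y_2\equiv x_1-\xi x_2$ modulo $K$ but not modulo $V$. A nonzero element of $W/V$ is killed by a uniform $u\in\Gamma_V$ with probability at most $2/q$. So a given pair is unfaithful with probability $\preceq q^{h-1+5\delta}$, which is less than $q^{-4\delta}$. By Markov's inequality,
\begin{equation}\label{eq:faithful}
\Pr_{x_1,x_2}[(x_1,x_2)\text{ is unfaithful}]\le q^{-3\delta}\qquad\text{for almost every }(V,u).
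\end{equation}

\begin{lemma}\label{lem:pieces}
After passing to a large subfamily and shrinking the sets $A_V$ to large subsets, each $Y_{V,C}$ is partitioned into sets $P$, called the \emph{pieces} of $V$, with
\[
|P|\ge q^{h-2\delta}\qquad\text{and}\qquad|P-P|\preceq q^{h+3\delta}.
\]
In particular, $V$ has $\preceq q^{2\delta}$ pieces in each cell.
\end{lemma}
\begin{proof}
By Cauchy--Schwarz, some $V_1$ has $\E_V\,\mu(A_V\cap A_{V_1})\ge(\E_V\,\mu(A_V))^2=q^{-o(1)}$. Take $\xi=1$. Draw $x_1\sim\mu$, draw $x_2$ from $\mu$ conditioned on $x_1+V_1$, and let the label be their cell $C$. Both points have distribution $\mu$. An element of $W/V$ is a \emph{popular difference} for $C$ if it has at least $q^{h-\delta}$ representations $y_1-y_2$ with $y_1,y_2\in Y_{V,C}$. There are $\preceq q^{h+\delta}$ popular differences. Call $(x_1,x_2)$ \emph{unpopular} for $V$ if both points lie in $A_V\cap A_{V_1}$ and $x_1-x_2+V$ is not a popular difference.

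We claim that the unpopular triples $(V,x_1,x_2)$ form a negligible set. Suppose not. By Lemma~\ref{lem:key}(1) and~\eqref{eq:faithful}, for a large set of $(V,u)$ there is a large event on which $(x_1,x_2)$ is unpopular and faithful and both points are regular. Given $Z$ near $V_1$, let $\cG$ be the part of this event where $g_{x_1}(Z\mid W)\ge h/2$. It is large by (V3).

We check the hypotheses of Lemma~\ref{lem:resample}. A value of $F$ fixes the cell and $x_1-x_2$ modulo $K$. Since the pairs in $\cG$ are unpopular and faithful, we may take $M=2q^{h-\delta}$. Since $x_1-x_2\in V_1$, by~\eqref{eq:classes} we may take $N\preceq q^{g_0+2h}$. A coset $x_1+Z$ that occurs on $\cG$ has mass $\preceq q^{-g_0-h/2}$. Inside each coset of $V_1$, the regular points in a given coset of $K$ have relative mass at most $q^{-h+\delta}$. So each value of $(F,x_1+K,x_1+Z)$ has probability $\preceq q^{-g_0-5h/2+2\delta}$ on $\cG$, which is below $\Pr[\cG]/(4N)$. Hence the resampling guess succeeds with probability $\succeq q^{-(h-\delta)}$. This contradicts Lemma~\ref{lem:key}(2) and proves the claim.

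We finish with the path-counting argument behind the Balog--Szemer\'edi--Gowers theorem~\cite{TV06}. Let $B_V$ be the set of $x\in A_V\cap A_{V_1}$ with $g_x(V\cap V_1\mid V_1)\ge h-\delta$. This inequality holds whenever $x$ is regular for some $u\in\Gamma_V$. By Lemma~\ref{lem:key}(1) and the claim, there are $m=q^{-o(1)}$ and a large subfamily in which every $V$ has $\mu(B_V)\ge m$ and unpopular pairs have probability at most $m^2/32$.

Fix such a $V$. Call $x\in B_V$ \emph{typical} if, given $x_1=x$, we have $x_2\in B_V$ with probability at least $m/2$, and $(x_1,x_2)$ is unpopular with probability at most $m/8$. The typical points have mass at least $m-m/2-m/4=m/4$. For a coset $C_1$ of $V_1$, let $P(C_1)$ be the image modulo $V$ of its typical points.

Let $x,x'\in C_1$ be typical. The points $z\in B_V\cap C_1$ for which both $x-z$ and $x'-z$ are popular differences have relative mass at least $m/4$ in $C_1$. They therefore meet at least $(m/4)q^{h-\delta}$ cosets of $V$. Each such coset gives a different way of writing $x-x'+V$ as a difference of two popular differences. Hence
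\[
|P(C_1)-P(C_1)|\preceq q^{2(h+\delta)}/q^{h-\delta}=q^{h+3\delta}.
\]
As long as some $P(C_1)$ has at least $q^{h-2\delta}$ unassigned elements, declare those elements to be a piece. At the end, the typical points with unassigned image have relative mass at most $q^{h-2\delta}q^{-h+\delta}=q^{-\delta}$ in each $C_1$. The other typical points form a large set, which we take as the new $A_V$.
\end{proof}

For $\xi\ne0$, call a piece $P$ \emph{$\xi$-good} if $|P\cap(a+\xi P)|\ge q^{h-7\delta}$ for some $a$. Every piece is $1$-good. If $P$ is $\xi$-good, then Lemma~\ref{lem:ruzsa}(1), with this intersection as the middle set, gives
\begin{equation}\label{eq:good}
|P-\xi P|\le|P-P|^2/q^{h-7\delta}\preceq q^{15\delta}|P|.
\end{equation}
Also $|P-P|\preceq q^{5\delta}|P|$, so $|P+P|\preceq q^{10\delta}|P|$ by Lemma~\ref{lem:ruzsa}(2). If $P$ is both $\xi_1$-good and $\xi_2$-good, the same inequality gives
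\begin{equation}\label{eq:weak}
|P-(\xi_1+\xi_2)P|\le|P-\xi_1P-\xi_2P|\preceq q^{h+40\delta}.
\end{equation}
The next lemma shows that the loss between~\eqref{eq:good} and~\eqref{eq:weak} does not accumulate. For $x\in A_V$, the \emph{piece of $(V,x)$} is the one that contains $x+V$.

\begin{lemma}\label{lem:add}
Let $\xi_1$, $\xi_2$ and $\xi=\xi_1+\xi_2$ be nonzero. The pairs $(V,x)$ whose piece is $\xi_1$-good and $\xi_2$-good, but not $\xi$-good, form a negligible set.
\end{lemma}
\begin{proof}
Suppose that this set is large, and let $\Omega_V\subseteq A_V$ be its slices. By Cauchy--Schwarz, some $V_1$ has $\E_V\,\mu(\Omega_V\cap\Omega_{V_1})=q^{-o(1)}$. For a piece $P$, let $\widehat P$ be the union of its cosets, so that $\mu(\widehat P)\succeq q^{-g_0-2\delta}$. Draw $x_1\sim\mu$. If $x_1\in\widehat P$ for a piece $P$ of $V_1$, let $P$ be the label and draw $x_2$ from $\mu$ conditioned on $\widehat P$. Otherwise let $x_2=x_1$, and let the label be the cell.

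By Lemma~\ref{lem:key}(1), there is a large set of $(V,u)$ that satisfy~\eqref{eq:faithful} and for which the regular points of $\Omega_V\cap\Omega_{V_1}$ form a large set. Fix such a pair, and fix $Z$ near $V_1$. Let $B$ consist of those regular points that have $g_x(Z\mid W)\ge h/2$. It is large by (V3). Let $\cG$ be the event that $x_1,x_2\in B$, that they lie over the same piece of $V$, and that the pair is faithful. Let $P$ and $P'$ range over pieces of $V_1$ and $V$ in a common cell. By Cauchy--Schwarz,
\[
p=\Pr[\cG]\ge\sum_{P,P'}\frac{\mu(B\cap\widehat P\cap\widehat{P'})^2}{\mu(\widehat P)}-q^{-3\delta}\ge\frac{\mu(B)^2}{\sum_{P,P'}\mu(\widehat P)}-q^{-3\delta}\succeq q^{-2\delta}.
\]

We check the hypotheses of Lemma~\ref{lem:resample}. Fix a value of $F$ and one pair in $\cG$ that attains it. Any other such pair has the same cell and the same $x_1-\xi x_2$ modulo $K$. We count these pairs modulo $V$. Those that also have the same $x_1-\xi x_2$ modulo $V$ number fewer than $q^{h-7\delta}$ in each piece of $V$, because the pieces involved are not $\xi$-good. The rest number at most $q^{h-5\delta}$, by faithfulness. So we may take $M\preceq q^{h-5\delta}$.

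On $\cG$, the label is one of $\preceq q^{g_0+2\delta}$ pieces of $V_1$, and it satisfies~\eqref{eq:weak}. By~\eqref{eq:classes}, we may take $N\preceq q^{g_0+3h+42\delta}$.

Finally, fix a value of $(F,x_1+K,x_1+Z)$. The probability that $x_1$ lies in $B$ and in the prescribed cosets of $K$ and $Z$ is $\preceq q^{-g_0-h/2}q^{-h+\delta}$. Given $x_1$, the coset $x_2+(K\cap V_1)$ is determined. If that coset meets $B$, its mass is $\preceq q^{-g_0-2h+\delta}$, so its conditional probability is $\preceq q^{-2h+3\delta}$. The product of the two bounds is $q^{-g_0-7h/2+4\delta}$, which is below $p/(4N)$ because $h\ge1000\delta$.

Thus the resampling guess succeeds with probability at least $p^2/(8M)\succeq q^{-(h-\delta)}$. This contradicts Lemma~\ref{lem:key}(2).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:proj}]
Since $q$ is prime, binary expansion reaches every nonzero $\xi\in\F_q$ from $1$ in at most $2\log_2q$ additions, with all intermediate values nonzero. Lemma~\ref{lem:add} holds uniformly in $\xi_1$ and $\xi_2$, and $\log q=q^{o(1)}$. So the pairs $(V,x)$ whose piece is not $\xi$-good form a negligible set, uniformly in $\xi$. The pairs with $x\in A_V$ form a large set. Hence some piece $P$ is $\xi$-good for at least $q/3$ values of $\xi$.

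For each of these values, \eqref{eq:good} and Cauchy--Schwarz show that $y_1-\xi y_2=y_3-\xi y_4$ has $\succeq q^{-15\delta}|P|^3$ solutions in $P$. Only $|P|^2$ of them have $y_2=y_4$, and each of the others determines $\xi$. Summing over $\xi$ gives $q^{1-15\delta}|P|^3\preceq|P|^4$. Since $|P|\preceq q^h$, we get $1-h\lesssim15\delta$. This contradicts $\delta\le(1-h)/1000$.
\end{proof}

\section{List-Recovery of Random Linear Codes via Projections}

We now leave the asymptotic conventions behind. In this section $\eps\in(0,1/2]$ and $\Lambda=\ln(1/\eps)$, the prime $q$ is large enough in terms of $\eps$, and all implied constants are absolute. The main step is a statement about arbitrary sets.

\begin{proposition}\label{prop:entropy}
Let $S$ be a nonempty subset of an $\F_q$-vector space of dimension at most $q$, and let $X$ be uniform on $S$. Let $u$ be a random functional such that $H(u|_W)\ge\beta\dim W$ for every subspace $W$. Suppose that $\E_uH(u(X))\le\beta-\eps Q$, where the entropy is over $X$ with $u$ fixed. Then $|S|\le q^{O(\Lambda^2)}$.
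\end{proposition}

\subsection{Optimal Weights}

We may assume $|S|\ge2$, so that $\beta\le Q$. A \emph{weight} is a function $w\colon S\to[0,1]$. For $w\ne0$, put $|w|=\sum_xw(x)$ and $\mu_w=w/|w|$. Let $W(w)$ be the span of the differences of points in the support of $w$, and let $b(w)=\dim W(w)$. Let $\nu_{w,u}$ be the image of $\mu_w$ under $u$. Define
\[
h(w)=\E_uH(\nu_{w,u}),\qquad\gamma(w)=\beta-h(w),\qquad\Phi(w)=\ln|w|+Q\ln\gamma(w),
\]
with $\Phi(w)=-\infty$ if $w=0$ or $\gamma(w)\le0$. For $\theta>0$, the function $\Phi-\theta b$ is upper semicontinuous. Call $w$ \emph{$\theta$-optimal} if $\Phi(w)$ is finite and $w$ maximizes $\Phi-\theta b$ among the weights $w'\le w$. Write $\hat\theta=\theta/(20\Lambda)$. For $0\ne w'\le w$, put $\kappa(w',w)=\E_u\KL(\nu_{w',u}\,\|\,\nu_{w,u})$.

\begin{lemma}\label{lem:optimal}
Let $w$ be $\theta$-optimal.
\begin{enumerate}
\item Every nonzero $w'\le w$ satisfies $h(w')+\kappa(w',w)\le h(w)+\gamma(w)/Q$. In particular, $\gamma(w')\ge(1-1/Q)\gamma(w)$.
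\item If a flat has codimension $j$ in the affine hull of the support of $w$, and has $\mu_w$-mass $m>0$, then
\[
\theta j\le\ln(1/m)+2\qquad\text{and}\qquad\hat\theta j\le\ln(1/m)+\eps.
\]
\item If $\gamma(w)\ge0.9\,\eps Q$, then $\hat\theta\,b(w)\le C_1Q$ for an absolute constant $C_1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $h,\gamma,b,W$ for the quantities attached to $w$.

(1) For $x$ in the support, let $f(x)=\E_u\ln(1/\nu_{w,u}(u(x)))$. Decrease $w(x)$ by $z|w|$. For small $z$ this does not change $b$. At $z=0$, the derivative of $\ln|w|$ is $-1$ and that of $h$ is $h-f(x)$. Optimality gives $-1+Q(f(x)-h)/\gamma\le0$, that is, $f(x)\le h+\gamma/Q$. The average of $f$ under $\mu_{w'}$ is $h(w')+\kappa(w',w)$.

(2) Assume $j\ge1$, so that $m<1$. Let $w_1$ and $w_2$ be the restrictions of $w$ to the flat and to its complement, and put $\gamma_i=\gamma(w_i)$. Optimality gives
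\begin{equation}\label{eq:flat}
\theta j\le\ln(1/m)-Q\ln(\gamma_1/\gamma).
\end{equation}
By (1), the last term contributes at most $2$. This proves the first inequality, and also the second one when $m\le1/2$.

Suppose now that $r=1-m<1/2$. Optimality gives $\gamma_2\le\gamma r^{-1/Q}$, and concavity of entropy gives $\gamma\le m\gamma_1+r\gamma_2$. Put $z=r^{1-1/Q}\ln(1/r)\le1/2$. Then
\[
\frac{\gamma_1}{\gamma}\ge1-\frac{r^{1-1/Q}-r}{m}\ge1-\frac{2z}{Q},
\]
so~\eqref{eq:flat} gives $\theta j\le\ln(1/m)+4z$. If $r\ge\eps^2$, then $z\le4\Lambda r\le4\Lambda\ln(1/m)$. If $r<\eps^2$, then $z\le r^{3/4}\ln(1/r)\le2\eps$. In both cases $\theta j\le20\Lambda(\ln(1/m)+\eps)$.

(3) Let $s=O(\Lambda)$ and $\tau$ be given by Theorem~\ref{thm:proj} for $\eps/2$. It suffices to show that $\theta b<sQ$. Suppose not. By (2), a translate of $\mu_w$ satisfies the hypothesis of that theorem on $W\cong\F_q^b$. Let $i(u)=\lceil H(\nu_{w,u})\rceil+1\le Q+2$, which depends only on $u|_W$. By Markov's inequality, the values of probability at least $e^{-i(u)}$ under $\nu_{w,u}$ have total probability at least $1/i(u)\ge q^{-\tau}$. There are at most $e^{i(u)}$ such values. So for each $i$, at most $(e^iq^{\eps/2})^b$ functionals on $W$ have $i(u)=i$. Therefore
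\[
b(h+\gamma)=\beta b\le H(u|_W)\le\ln(Q+2)+b(h+2+\eps Q/2),
\]
which contradicts $\gamma\ge0.9\,\eps Q$.
\end{proof}

The next lemma says that $u$ is cheap to extend from a smaller weight that has nearly the same image.

\begin{lemma}\label{lem:extend}
Let $w$ be $\theta$-optimal, let $0\ne w'\le w$, and put $k=b(w)-b(w')$. If $\hat\theta k\ge4\Lambda$, then
\[
H(u|_{W(w)})\le H(u|_{W(w')})+k\bigl(h(w)+\ln Q+3\bigr)+4Q\bigl(\kappa(w',w)+2\eps\bigr)/\hat\theta.
\]
\end{lemma}
\begin{proof}
Translate $S$ so that $0$ lies in the support of $w'$. This changes none of the quantities in the statement. The two supports now lie in $W=W(w)$ and $W'=W(w')$. Fix $u$, and write $\nu=\nu_{w,u}$, $\nu'=\nu_{w',u}$ and $\kappa_u=\KL(\nu'\|\nu)$. Note that $\nu'$ is determined by $u|_{W'}$. Define
\[
\pi(x)=\mu_w(x)\,\frac{\nu'(u(x))}{\nu(u(x))},\qquad\iota(x)=\ln\frac1{\nu(u(x))},\qquad y=\frac{4(\kappa_u+2\eps)}{\hat\theta k}.
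\]
Then $\pi$ is a probability measure and $\KL(\pi\|\mu_w)=\kappa_u$.

Let $W'\le Z\le W$, where $Z$ has codimension $j=zk$ in $W$, and put $p=\pi(Z)$. We claim that
\begin{equation}\label{eq:tilt}
p\le1-z+y.
\end{equation}
Data processing gives $p\ln(1/\mu_w(Z))\le\kappa_u+H_2(p)$. By Lemma~\ref{lem:optimal}(2), $p\hat\theta j\le\kappa_u+\eps+H_2(p)$. Now use $H_2(p)\le a\min\{p,1-p\}+e^{-a}$, which follows from Gibbs' inequality, with $a=\hat\theta k/4\ge\Lambda$. This gives $4pz\le y+\min\{p,1-p\}$. If $z\ge1/2$, then $p\le y$. If $z<1/2$, then $p+z-1=pz-(1-p)(1-z)\le y$. This proves~\eqref{eq:tilt}.

Consider the guess that is blind with probability $1/2$, and otherwise draws $v\sim\mu_w$ and a value from $\nu'$ independently. The second option succeeds for $(u,Z)$ with probability
\[
\sum_{x\notin Z}\mu_w(x)\nu'(u(x))=\sum_{x\notin Z}\pi(x)e^{-\iota(x)}.
\]
For $0<a\le1$, let $\psi(a)$ be the least number such that $\min\{\iota,Q\}\le\psi(a)$ with $\pi$-probability at least $a$. For $a>1$, let $\psi(a)=Q$. Put $a_j=1-j/k+y+1/Q$. The guess succeeds with probability at least $e^{-\psi(a_j)}/(2Q)$. This follows from~\eqref{eq:tilt} when $\psi(a_j)<Q$, and from the blind option otherwise. Since $\psi$ is nondecreasing,
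\[
\sum_{j=1}^k\psi(a_j)\le k\int_0^{1+y+1/Q}\psi(a)\,da\le k\,(\E_\pi\iota+Qy+1).
\]
By Lemma~\ref{lem:guess} and Gibbs' inequality, the entropy of $u|_W$ given $u|_{W'}$ is at most
\[
k\,\E_u\bigl[\E_\pi\iota+Qy+1+\ln(2Q)\bigr].
\]
Finally, $\E_u\E_\pi\iota=h(w')+\kappa(w',w)\le h(w)+1$ by Lemma~\ref{lem:optimal}(1).
\end{proof}

\subsection{Bounding the List Size}

\begin{proof}[Proof of Proposition~\ref{prop:entropy}]
Let $w_{-1}$ be the all-ones weight. For $i\ge0$, put $\theta_i=2^i/q$, and let $w_i$ maximize $\Phi-\theta_ib$ among the weights below $w_{i-1}$. Then $w_i$ is $\theta_i$-optimal. Write $h_i,\gamma_i,b_i,W_i$ for its parameters.

Since $b(w_{-1})\le q$, we have $\Phi(w_0)\ge\ln|S|+Q\ln(\eps Q)-1$. Hence $\gamma_0\ge e^{-1/Q}\eps Q$. By Lemma~\ref{lem:optimal}(1) applied to $w_0$, every $\gamma_i$ is at least $0.9\,\eps Q$. By Lemma~\ref{lem:optimal}(3), $\hat\theta_ib_i\le C_1Q$ for all $i$. So $b_I=0$ for some $I\le2Q$, and then $\Phi(w_I)\le Q\ln Q$.

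Put $x_i=\hat\theta_i(b_i-b_{i+1})/Q\le C_1$. The choice of $w_{i+1}$ gives $\Phi(w_i)-\Phi(w_{i+1})\le2\theta_i(b_i-b_{i+1})=40\Lambda Qx_i$. Summing,
\[
\ln|S|\le1+\Lambda Q+40\Lambda Q\sum_{i<I}x_i.
\]
It remains to show that $\sum_ix_i=O(\Lambda)$. Call $i<I$ \emph{heavy} if $x_i\ge4\Lambda/Q$. The other indices contribute at most $8\Lambda$.

Define
\[
E_i=H(u|_{W_i})-b_ih_i,\qquad\eta_i=\hat\theta_iE_i/Q,\qquad\varphi_i=\eta_i+8\gamma_i.
\]
We have $b_i\gamma_i\le E_i\le b_iQ$. Hence $\eta_i\ge x_i\gamma_i$ and $\eps Q\le\varphi_i\le(C_1+8)Q$.

Let $i$ be heavy, let $i'$ be the next heavy index (or $I$ if there is none), and put $\kappa=\kappa(w_{i'},w_i)$. Apply Lemma~\ref{lem:extend} to $w_i$ and $w_{i'}$. Since $h_{i'}\le h_i+1$, it gives
\[
E_i\le E_{i'}+b_i(\ln Q+3)+4Q(\kappa+2\eps)/\hat\theta_i.
\]
The middle term is at most $E_i/4$, and $\hat\theta_{i'}\ge2\hat\theta_i$. Therefore $\eta_{i'}+8\kappa\ge\frac32\eta_i-16\eps$. By Lemma~\ref{lem:optimal}(1), $\gamma_{i'}\ge(1-1/Q)\gamma_i+\kappa$. Combining the two,
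\[
\varphi_{i'}\ge\varphi_i+\frac{\eta_i}{2}-\frac{8\gamma_i}{Q}-16\eps\ge\varphi_i\left(1+\frac{x_i}{2(C_1+8)}-\frac4Q\right).
\]
Multiply these inequalities over the at most $2Q$ heavy indices. Since $\varphi$ can grow by a factor of at most $(C_1+8)/\eps$, the heavy $x_i$ sum to $O(\Lambda)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $R=R^*-\eps$, where $R^*$ is the relevant capacity, and put $\beta=(1-R-\eps/2)Q$. Assume that $\cC$ satisfies the conclusion of Lemma~\ref{lem:types} with $M=\lfloor L\rfloor+1$. Suppose that a set $S$ of $M$ codewords is consistent with some input lists $T_1,\dots,T_n$.

We attach to $T_i$ a distribution $\pi_i$ on $\F_q$. For erasures, $\pi_i$ is uniform on $T_i$. For errors, we enlarge $T_i$ to size $\ell$, and $\pi_i$ gives mass $(1-\rho)/\ell$ to each element of $T_i$ and the smaller mass $\rho/(q-\ell)$ to each other element. In both cases, every $x\in S$ satisfies
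\begin{equation}\label{eq:cross}
\E_{i\in[n]}\ln\frac1{\pi_i(x_i)}\le(1-R^*)Q=\beta-\eps Q/2.
\end{equation}
By Gibbs' inequality, $\E_uH(u(X))\le\beta-\eps Q/2$ for $X$ uniform on $S$.

Let $W$ be the span of $S$, and choose a basis $x^{(1)},\dots,x^{(r)}$ of $W$ from $S$. For a uniform $i\in[n]$, the set $T_i$ has entropy at most $q\ln2$, and it determines $\pi_i$. So~\eqref{eq:cross} gives
\[
r\beta\le H(u|_W)\le H(T_i)+\sum_{a=1}^rH\bigl(x^{(a)}_i\mid T_i\bigr)\le q\ln2+r(\beta-\eps Q/2).
\]
Hence $r\le q$. Proposition~\ref{prop:entropy}, applied in $W$ with $\eps/2$, gives $|S|\le q^{O(\ln^2(1/\eps))}$. This is a contradiction when $C$ is large enough.
\end{proof}

\section{A Lower Bound for All Linear Codes over Prime Fields}

A \emph{progression of rank $r$} is a set $T=\{\sum_{a=1}^rm_ag_a:m_a\in\mathbb Z,\ |m_a|\le M_a\}\subseteq\F_q$, given with its generators $g_a$ and real lengths $M_a\ge0$. The sums need not be distinct. Let $T(z)$ be the progression with the same generators and lengths $zM_a$. We use two facts.
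\begin{itemize}
\item \emph{Covering.} For an integer $K\ge1$, the integers in $[-M,M]$ are covered by $2K$ translates of the integers in $[-M/K,M/K]$. Hence $|T|\le(2K)^r|T(1/K)|$.
\item \emph{Padding.} Suppose that $|T|\le Y<q$. Increasing $m$ by one at most triples the size of $T+\{-m,\dots,m\}$, and this set eventually equals $\F_q$. So $T$ lies in a progression of rank $r+1$ whose size is between $Y/3$ and $Y$.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
A code that is list-recoverable from a $\rho$ fraction of errors is also list-recoverable from an $\alpha=\rho$ fraction of erasures, and $R^*_{\mathrm{errors}}\ge(1-\rho)(1-\lambda)-\log_q2$. So it suffices to treat erasures for a code $\cC$ of rate at least $(1-\alpha)(1-\lambda)-2\eps$. We may assume $J\ge0$, which forces $\eps\le(1-\alpha)/16$.

Erase all but the first $n'=\lceil(1-\alpha)n\rceil$ coordinates. Put $\gamma_j=2^{-j}\min\{\lambda,1-\lambda\}/4$. For $j\le J$ we have $\gamma_j\ge2\eps/(1-\alpha)$, and hence
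\begin{equation}\label{eq:dim}
\dim\cC\ge(1-\lambda-\gamma_j)n'-1.
\end{equation}

We construct sets $S_j\subseteq\cC$, for $0\le j\le\lfloor J\rfloor+1$, with three properties. The span of $S_j$ has dimension $O_\eps(1)$. We have $|S_j|\ge q^{j(1-\lambda)/24}$. For each $i\le n'$, the $i$-th coordinates of $S_j$ lie in a progression $T_i$ of rank $2^{j+1}-1$ with
\[
\tfrac13q^{\lambda-\gamma_j}\le|T_i|\le q^{\lambda-\gamma_j}.
\]
Since $|T_i|\le\ell$, the last of these sets proves the theorem. Start from $S_0=\{0\}$, and obtain the $T_i$ by padding.

Given $S_j$ with $j\le J$, write
\[
\gamma=\gamma_j,\qquad r=2^{j+1}-1,\qquad D=\Bigl\lfloor\frac{1-\lambda}{3\gamma}\Bigr\rfloor\ge\frac{1-\lambda}{6\gamma},\qquad N=\bigl\lceil q^{\gamma/(4r)}\bigr\rceil.
\]
We have $r\le1/(4\eps)$, $D\le1/(3\eps)$ and $\gamma\ge\eps$. So $\ln q\ge\eps^{-3}$ implies $(24rD)^r\le q^{\gamma/4}$. Let $B_i=T_i(1/(2rDN))$. By covering,
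\[
|B_i|\ge|T_i|/(4rDN)^r\ge q^{\lambda-3\gamma/2}.
\]

Split $[n']$ into $D$ blocks of nearly equal size. For each block $I$ we choose $r$ codewords $v$ such that $v_i\in B_i-B_i$ for all $i\in[n']\setminus I$. We choose them one at a time, each outside the span of $S_j$ and of all earlier choices. To see that this is possible, let $\cC'$ be a complement of that span in $\cC$. By~\eqref{eq:dim} and the inequality $(1-\lambda)/D\ge3\gamma$, for large $n$ we have
\[
\dim\cC'\ge(1-\lambda-\gamma)n'-O_\eps(1)>(1-\lambda+3\gamma/2)(n'-|I|).
\]
Thus $|\cC'|\prod_{i\in[n']\setminus I}|B_i|>q^{n'-|I|}$. So two distinct words of $\cC'$ give intersecting translates of $\prod_{i\in[n']\setminus I}B_i$. Their difference is a valid choice of $v$.

Let $S_{j+1}=S_j+\{\sum_vm_vv:0\le m_v<N\}$, where $v$ ranges over the $rD$ chosen words. By linear independence,
\[
|S_{j+1}|=N^{rD}|S_j|\ge q^{\gamma D/4}|S_j|\ge q^{(1-\lambda)/24}|S_j|.
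\]
Fix $i\le n'$. The words chosen for blocks not containing $i$ have $v_i\in T_i(1/(rDN))$, so together they contribute an element of $T_i$. There are $r$ other words. Hence the $i$-th coordinates of $S_{j+1}$ lie in the sum of $T_i(2)$ and $r$ sets of the form $\{-N,\dots,N\}\cdot v_i$. This is a progression of rank $2r$, and its size is at most
\[
4^r|T_i|(2N+1)^r\le20^rq^{\lambda-3\gamma/4}\le q^{\lambda-\gamma/2}.
\]
Padding gives a progression of rank $2r+1$ and of the size required at stage $j+1$.
\end{proof}

\end{document}
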